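\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmargin=3cm,vmargin=3.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{hypothesis}{Hypothesis H}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathsf F}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\hth}{\hat\theta}
\newcommand{\tO}{\widetilde O}
\newcommand{\rset}{\mathbb R}

\begin{document}

\title[The cost of computing regularized precision matrices]{Computing Regularized Precision Matrices to High Accuracy Is as Hard as Linear Programming of Nearly Quadratic Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Graphical lasso, elastic net, covariance selection, linear programming, semidefinite programming, fine-grained complexity}

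\begin{abstract}
We study the worst-case cost of computing a $p\times p$ precision matrix by Gaussian maximum likelihood under an elastic-net penalty with a nonzero $\ell_1$ part. This includes the graphical lasso. The task is usually compared with inverting a $p\times p$ matrix. We show that it contains every linear program with $p^2/\operatorname{polylog}p$ nonzero coefficients, provided the data and some solution are polynomially bounded. A nearly linear time reduction produces one correlation matrix and one polynomially small tuning parameter, and an inverse-polynomially accurate minimizer then solves the program to inverse-polynomial accuracy. Finding the estimated graph on four fifths of the pairs is as hard as deciding approximate feasibility. For covariance selection, where the zeros are prescribed, we prove a two-way equivalence, up to logarithmic factors, with semidefinite programs of order $p$ with $p^2$ nonzero coefficients. There the hardness persists at objective error $p$. If approximate feasibility of sparse linear systems cannot be decided in subquadratic time, then none of these tasks can be done in time $p^{4-c}$ with subpolynomial dependence on the conditioning, the tuning parameter and the accuracy.
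\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $S$ be a $p\times p$ sample covariance matrix. Up to constants, the negative Gaussian log-likelihood of a precision matrix $\theta\succ0$ is
\[
f(\theta)=-\log\det\theta+\tr(\theta S).
\]
When $S$ is invertible, one matrix inversion minimizes $f$. This paper asks how much the cost can grow when $f$ is regularized. We consider two standard forms of regularization.

\subsubsection*{The graphical lasso and the elastic net}
For $\lambda>0$ and $\alpha\in[0,1]$, put $\lambda_1=\alpha\lambda$ and $\lambda_2=(1-\alpha)\lambda$. Atchad\'e, Mazumder and Chen \cite{AMC} study the problem
\begin{equation}\label{eq:enet}
\operatorname*{minimize}_{\theta\succ0}\quad \phi(\theta):=f(\theta)+\lambda_1\sum_{i,j}|\theta_{ij}|+\frac{\lambda_2}{2}\sum_{i,j}\theta_{ij}^2 .
\end{equation}
The case $\alpha=1$ is the graphical lasso \cite{YL,BGA,FHT}. We write $\hth$ for the minimizer. Its nonzero off-diagonal entries form the estimated graph.

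It is shown in \cite{AMC} that the case $\alpha=0$ takes one eigendecomposition. For general $\alpha$, that paper gives proximal gradient methods whose cost, near the solution and with a tuned step size, is $O(p^3\cond(\hth)^2\log(1/\varepsilon))$. The guarantees known to us for other fast solvers also involve a condition number, a power of $1/\varepsilon$, or an assumption on the graph; see Appendix~\ref{app:related}. It is natural to hope that these extra factors can be removed, leaving a cost close to that of a few inversions.

\subsubsection*{From penalties to prescribed zeros}
If the graph $\mathcal G$ is given, we obtain the covariance selection problem of Dempster \cite{Dem}:
\begin{equation}\label{eq:cs}
\operatorname*{minimize}_{\theta\succ0}\quad f(\theta)\qquad\text{subject to } \theta_{ij}=0\text{ for all non-edges }\{i,j\}\text{ of }\mathcal G .
\end{equation}
The same hope applies here, all the more so if a rough solution is enough.

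We show that realizing either hope would have drastic consequences. Problem~\eqref{eq:enet} on $p$ variables can simulate an \emph{arbitrary} sparse linear program with nearly $p^2$ unknowns. Problem~\eqref{eq:cs} can simulate an arbitrary semidefinite program of the same size. A high-accuracy solver for \eqref{eq:enet} with cost $p^3$, up to logarithms, would thus solve linear programs with $N$ nonzeros in time about $N^{3/2}$. To our knowledge no exponent below $2$ is known, even for sparse linear equations.

\subsection{Organization of the paper}
Section~\ref{sec:outline} describes the results and the method. Section~\ref{sec:pack} gives the combinatorial construction behind all the reductions. Section~\ref{sec:enet} treats Problem~\eqref{eq:enet}, and Section~\ref{sec:cs} treats Problem~\eqref{eq:cs}. Section~\ref{sec:lower} states the resulting conditional lower bound. The proofs are in Section~\ref{sec:proofs}. The appendix reviews related work and proves one technical lemma.

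\section{Outline of the paper and our contributions}\label{sec:outline}

\subsubsection*{Linear programs}
Theorem~\ref{thm:lp} reduces a linear program of size $N$, at polynomial precision, to one instance of Problem~\eqref{eq:enet} with $p=O(\sqrt N\log^{3/2}N)$. It holds for every fixed rational $\alpha\in(0,1]$. The instance is an ordinary one: $S$ is a positive definite correlation matrix and all entries carry the same penalty. A variant shows that an approximation of the estimated graph decides approximate feasibility of the program.

\subsubsection*{The condition number}
Theorem~\ref{thm:cond} turns a high-accuracy solver of cost $p^a\cond(\hth)^b$ into a solver of cost $N^{a/2}\kappa^{2b}$, up to logarithms, for bounded-degree $\{0,\pm1\}$ systems of order $N$ whose inverse has norm at most $\kappa$. If $a+4b<4$, this beats the conjugate gradient bound at $\kappa=N$.

\subsubsection*{Semidefinite programs}
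Theorem~\ref{thm:cs} gives reductions in both directions between Problem~\eqref{eq:cs} and semidefinite programming of size about $p^2$. The hard direction needs only objective error $p$. In the worst case, therefore, a rough solution of \eqref{eq:cs} costs as much as an accurate one, up to logarithmic factors.

\subsubsection*{The method}
Let $U$ be a matrix with rows $u_i'$. A zero in position $(i,j)$ of $UXU'$ is the linear equation $u_i'Xu_j=0$ on the entries of $X$. A matrix $U$ with $p$ rows thus offers a choice among $p^2$ equations. We construct $U$ so that some of these equations add entries of $X$, while others copy entries along the wires of a routing network. Every sparse system then corresponds to a zero pattern. The log-determinant does the rest. With a suitable $S$, it forces a block of $\theta$, or of a small perturbation of $\theta$, to be nearly of the form $UXU'$. The kinks of the $\ell_1$ penalty supply both the zeros and the sign constraints.

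The closest earlier results are those of Kyng and Zhang \cite{KZ} and of Ding, Kyng and Zhang \cite{DKZ}. They show that certain structured linear systems and flow problems are as hard as general systems and general linear programs. We follow their viewpoint and use the same binary expansion of coefficients, which goes back to Itai \cite{Itai}. Their reductions spend at least one vertex per unknown. Such a reduction would say nothing here, because the input $S$ already has $p^2$ entries. The new point is that about $\sqrt N$ vertices suffice.

The network is that of Bene\v s \cite{Benes}. Using routing to give an arbitrary system a regular shape is familiar from short probabilistically checkable proofs \cite{PS}. That a perturbed minimizer moves according to a quadratic program over a cone is a basic principle of sensitivity analysis \cite{BS}; we prove the quantitative form that we need.

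\subsubsection*{Scope}
The reductions are unconditional, while the lower bound in Section~\ref{sec:lower} rests on an unproved hypothesis. Our hard instances of \eqref{eq:enet} have polynomially small $\lambda$ and $\varepsilon$, and a polynomially large condition number. We claim no hardness for well-conditioned instances, for $\lambda$ of order $p^{-1/2}$ or larger, or for a constant error in the objective of \eqref{eq:enet}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $A'$ for the transpose, and $\ip AB=\tr(A'B)$. The spectral or Euclidean norm is $\|\cdot\|_2$, the Frobenius norm is $\fro\cdot$, and the largest absolute entry is $\|\cdot\|_\infty$. For a set $E$ of positions, $A_E$ is the list of entries of $A$ on $E$. The letter $C$ denotes absolute constants that may change from line to line. A point is \emph{$\varepsilon$-optimal} if it satisfies the constraints and its objective value is within $\varepsilon$ of the minimum.

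We use three reference problems. Each has a \emph{size} $N\ge2$ and a \emph{precision} $K\ge N$. The data are integers of absolute value at most $K$. The numbers of equations, unknowns and nonzero coefficients are at most $N$.
\begin{itemize}
\item A \emph{linear system} $Ax=b$ is \emph{feasible} if it has a solution with $\|x\|_\infty\le K$. An \emph{answer} is any $x$ with $\|Ax-b\|_\infty\le1/K$.
\item A \emph{linear program} is the same, with $x\ge0$ required in both places.
\item A \emph{semidefinite program} consists of equations $\ip{A_k}{Y}=b_k$ on a symmetric $n\times n$ matrix, with $n^2\le N$. It is feasible if it has a solution $Y\succeq0$ with $\tr Y\le K$. An answer is any $Y\succeq0$ that satisfies each equation to within $1/K$.
\end{itemize}
To \emph{solve} an instance is to return an answer, or to report correctly that the instance is not feasible. To \emph{decide} it is to distinguish feasible instances from those that have no answer. A linear objective can be handled by one more equation and binary search. Time is counted in bit operations on a random access machine, and $\tO(\cdot)$ hides powers of $\log K$.

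\section{Packing a sparse system into a zero pattern}\label{sec:pack}

We arrange the unknowns of a homogeneous system $By=0$ in a square array $y$, and let $B$ act on the list of its entries. Call $B$ \emph{thin} if its entries lie in $\{0,\pm1\}$ and each row and column has at most ten nonzeros.

\begin{lemma}\label{lem:pack}
Let $By=0$ have size $N$ and precision $K$, with $y\in\rset^{n\times n}$. In time $\tO(N)$ one can compute a matrix $U\in\{0,\pm1\}^{r\times q}$ and a set $E\subseteq[r]^2\setminus[q]^2$, where
\[
2n\le q=O(\sqrt N\log^{3/2}K),\qquad r\le3q,\qquad \|U\|_2^2\le15 .
\]
The first $q$ rows of $U$ form the identity, and each row has at most three nonzeros. For some $1\le M\le K^{O(1)}$ the following hold.
\begin{enumerate}[(a)]
\item For every $y$ there are $X\in\rset^{q\times q}$ with leading block $y$, and $W\in\rset^{r\times q}$ with first $q$ rows zero, such that
\[
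\big((UX-W)U'\big)_E=0,\qquad \fro X\le M\fro y,\qquad \fro W=\|By\|_2 .
\]
\item Every $X\in\rset^{q\times q}$, with leading block $y$, satisfies $\|By\|_2\le M\,\|(UXU')_E\|_2$.
\end{enumerate}
If $B$ is thin, one can take $M=O(\sqrt{\log N})$.
\end{lemma}
\begin{proof}
See Section~\ref{proof:pack}.
\end{proof}

Thus the solutions of $By=0$ are exactly the leading blocks of the matrices $X$ for which $UXU'$ vanishes on $E$.

\section{Hardness of Problem~\eqref{eq:enet}}\label{sec:enet}

Throughout this section $\alpha\in(0,1]$ is a fixed rational number.

\subsection{A family of correlation matrices}\label{sec:family}
We first choose a matrix $\theta_0$ and an input for which it is exactly optimal. We then tilt that input slightly. The construction takes the following data.
\begin{itemize}
\item An $r\times q$ matrix $U$ with $\|U\|_2^2\le31$ whose first $q$ rows form the identity. Each row has at most three nonzeros and occurs at least twice. We set $p=2r$.
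\item Disjoint sets $E,J,G\subseteq[r]^2$. The set $E$ will carry equations and $J$ will carry sign constraints. The set $G$ is used only for the statement about graphs.
\item An $r\times r$ matrix $F$ with $\fro F\le1$, which gives the direction of the tilt.
\item Numbers $\mu\in(0,1]$ and $\gamma\in(0,\tau]$, and an integer $R\ge p+1/\mu+C_0/\alpha$, where
\[
\lambda=R^{-4},\qquad \tau=R^{-c_0},\qquad \varepsilon=\tau^2R^{-2}/600 .
\]
\end{itemize}
Here $c_0$ and $C_0$ are large absolute integer constants, and all data are rationals with $O(\log R)$ bits. Let $Q$ be the $r\times r$ matrix equal to $0$ on $E\cup J$, to $-\gamma$ on $G$, and to $\tau$ elsewhere. Put
\[
T=UU'+\mu I,\qquad \Theta=\begin{pmatrix}T&Q\\Q'&T\end{pmatrix},\qquad V=\Theta^{-1}.
\]
Let $Z$ be the entrywise sign of $\Theta$, except that $Z_{i,r+j}=Z_{r+j,i}=1$ for $(i,j)\in J$. Let $D=\diag(d_i)$, where $d_i>0$ solves
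\begin{equation}\label{eq:d}
V_{ii}/d_i^2-\lambda_2\Theta_{ii}d_i^2=1+\lambda_1 .
\end{equation}
Finally, define
\begin{equation}\label{eq:S}
\theta_0=D\Theta D,\qquad S_0=\theta_0^{-1}-\lambda_1Z-\lambda_2\theta_0,\qquad
S_1=S_0-\frac\tau2D^{-1}\begin{pmatrix}0&F\\F'&0\end{pmatrix}D^{-1}.
\end{equation}
By \eqref{eq:d}, $S_1$ has unit diagonal. Our input $S$ is any symmetric matrix with unit diagonal and $\|S-S_1\|_\infty\le\tau R^{-13}$. Lemma~\ref{lem:compute} in the appendix computes one in time $p^2\log^{O(1)}R$.

For $\theta\succ0$ we write
\[
\Delta=D^{-1}(\theta-\theta_0)D^{-1},\qquad \delta=\fro{\Theta^{-1/2}\Delta\Theta^{-1/2}} .
\]
The \emph{read-out} $H$ of $\theta$ is the upper right block of $\Delta$, so that
\begin{equation}\label{eq:readout}
\theta_{i,r+j}=d_id_{r+j}(Q_{ij}+H_{ij}).
\end{equation}
For $g\in[1/R,1]$, a \emph{direction of gain $g$} is an $r\times r$ matrix $Y$ with
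\[
Y_E=0,\qquad Y_J\ge0,\qquad \fro{T^{-1/2}YT^{-1/2}}\le1,\qquad \ip FY\ge g .
\]

\begin{lemma}\label{lem:local}
Consider Problem~\eqref{eq:enet} with the above $S$ and $\lambda$.
\begin{enumerate}[(a)]
\item $S$ is a positive definite correlation matrix. Both $\cond(S)$ and $\cond(\hth)$ are at most $C/\mu$, and $\hth_{i,r+j}\le0$ for all $(i,j)\in G$.
\item If $\phi(\theta)\le\phi(\theta_0)$, then $\delta\le C\tau$, and for some $X\in\rset^{q\times q}$,
\[
\fro{H-UXU'}\le C\sqrt\mu\,\delta,\qquad \sum_E|H_{ij}|+\sum_J\max(-H_{ij},0)\le\tau R^{-10}.
\]
\item Suppose that a direction of gain $g$ exists. Suppose also that either $G=\emptyset$ and $\theta$ is $\varepsilon$-optimal, or $\theta=\hth$ and $\hth_{i,r+j}<0$ for all $(i,j)\in G$. Then $\phi(\theta)\le\phi(\theta_0)$ and
\[
\ip FH\ge\frac{\tau g^2}{1200}+\frac{\delta^2}{3\tau}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{proof:local}.
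\end{proof}

\subsection{Linear programming}
Combining the two lemmas gives the main result.

\begin{theorem}\label{thm:lp}
Fix a rational $\alpha\in(0,1]$. From a linear program of size $N$ and precision $K$ one can compute, deterministically and in time $\tO(N)$, two instances of Problem~\eqref{eq:enet} and a number $\varepsilon\ge K^{-O(1)}$. In each instance $S$ is a positive definite correlation matrix with entries of $O(\log K)$ bits, and
\[
p=O(\sqrt N\log^{3/2}K),\qquad \lambda\ge K^{-O(1)},\qquad \cond(S),\ \cond(\hth)\le K^{O(1)}.
\]
\begin{enumerate}[(a)]
\item Given any $\varepsilon$-optimal point of the first instance, the linear program can be solved in time $\tO(N)$.
\item Given any graph that agrees with the estimated graph of the second instance on at least four fifths of the $\binom p2$ pairs, the linear program can be decided in time $\tO(N)$.
\end{enumerate}
\end{theorem}
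\begin{proof}
See Section~\ref{proof:lp}.
\end{proof}

We make two remarks.

$\bullet$ \emph{Comparison with inversion.} Let $\omega$ be the exponent of matrix multiplication. Suppose that Problem~\eqref{eq:enet} could be solved to high accuracy at the cost of polylogarithmically many inversions or eigendecompositions. Then linear programs with $K=N^{O(1)}$ could be solved in time $N^{\omega/2+o(1)}$. With the bound $\omega\le9/4$ of \cite{OAI}, this is $N^{9/8+o(1)}$.

$\bullet$ \emph{The role of $\alpha$.} The ridge problem $\alpha=0$ is solved by one eigendecomposition \cite{AMC}. The theorem applies to every fixed rational $\alpha>0$, however small.

\subsection{Dependence on the condition number}
For thin linear systems the reduction gives explicit exponents.

\begin{theorem}\label{thm:cond}
Fix a rational $\alpha\in(0,1]$, and let $a\ge2$ and $b\ge0$. Suppose that, for positive definite correlation matrices $S$, an $\varepsilon$-optimal point of Problem~\eqref{eq:enet} can be found in time $p^a\cond(\hth)^b$, up to a polynomial in $\log p$, $\log(1/\varepsilon)$ and the bit lengths of $\lambda$ and the $S_{ij}$. Let $B$ be a thin $N\times N$ matrix, and let integers $\kappa,K$ be given with $\|B^{-1}\|_2\le\kappa\le K$ and $N\le K$. Then every system $Bx=v$ of precision $K$ can be answered in time $\tO(N^{a/2}\kappa^{2b})$.
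\end{theorem}
\begin{proof}
See Section~\ref{proof:cond}.
\end{proof}

Conjugate gradients on the normal equations take $\tO(N\kappa)$ operations. So a cubic solver with $b<1/4$ would improve on that bound at $\kappa=N$. The local rate of \cite{AMC} corresponds to $(a,b)=(3,2)$.

\section{Prescribed zeros: covariance selection}\label{sec:cs}

In this section $\hth$ is the minimizer of Problem~\eqref{eq:cs}. It exists and is unique when $S\succ0$. Optimality along the ray through $\hth$, and in the diagonal entries, gives
\begin{equation}\label{eq:csopt}
\ip S\hth=p,\qquad (\hth^{-1})_{ii}=S_{ii}\quad(i\in[p]).
\end{equation}

\begin{theorem}\label{thm:cs}
From a semidefinite program of size $N$ and precision $K$ one can compute, deterministically and in time $\tO(N)$, an instance of Problem~\eqref{eq:cs} with $p=O(\sqrt N\log^{3/2}K)$. The matrix $S$ is positive definite with entries of $O(\log K)$ bits, and $\cond(S),\cond(\hth)\le K^{O(1)}$.
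\begin{enumerate}[(a)]
\item Given any $p$-optimal point, the semidefinite program can be solved in time $\tO(N)$, plus time nearly linear in the bit size of that point.
\item Given any matrix $\theta$ with $\fro{\theta-\hth}\le\frac12\fro\hth$, it can be decided in time $\tO(N)$.
\item Conversely, let $K\ge p$, and let $S$ have entries in $K^{-1}\mathbb Z$ and spectrum in $[1/K,K]$. Then a $(1/K)$-optimal point of Problem~\eqref{eq:cs} can be found by solving $O(\log K)$ semidefinite programs of size $O(p^2)$ and precision $K^{O(1)}$, with nearly linear additional work.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{proof:cs}.
\end{proof}

$\bullet$ \emph{Low accuracy.} Relative Frobenius error is one of the accuracy measures used in \cite{AMC}. Part (b) shows that, for prescribed zeros, even a relative error of one half is hard.

$\bullet$ \emph{Entry-dependent penalties.} By \eqref{eq:csopt}, $\|\hth^{-1}-S\|_\infty\le2\max_iS_{ii}$. Hence $\hth$ is also the weighted graphical lasso estimate with penalty $2\max_iS_{ii}$ on the non-edges and $0$ elsewhere. Part (b) therefore applies to that estimator.

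\section{A conditional lower bound}\label{sec:lower}

We assume that sparse linear systems need essentially quadratic time. Assumptions of this kind are studied in \cite{BV}.

\begin{hypothesis}
For every $c>0$ there is $c'$ such that no randomized algorithm decides all linear systems of size $N$ and precision $N^{c'}$ in time $O(N^{2-c})$.
\end{hypothesis}

For an instance with $S\succ0$, let $\Lambda$ be the largest of $\cond(S)$, $\cond(\hth)$, and the absolute values of the numerators and denominators of the numbers in the input. The input includes $\lambda$ and $\varepsilon$ where they occur.

\begin{corollary}\label{cor:lower}
Assume Hypothesis H and fix a rational $\alpha\in(0,1]$. For every $c>0$ there is $\beta>0$ such that none of the following can be computed in time $O(p^{4-c}\Lambda^\beta)$:
\begin{enumerate}[(i)]
\item an $\varepsilon$-optimal point of Problem~\eqref{eq:enet};
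\item a graph that agrees with its estimated graph on four fifths of the pairs;
\item a $p$-optimal point of Problem~\eqref{eq:cs};
\item a matrix within relative Frobenius error $1/2$ of the minimizer of Problem~\eqref{eq:cs}.
\end{enumerate}
\end{corollary}
\begin{proof}
See Section~\ref{proof:lower}.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:pack}}\label{proof:pack}

\subsubsection*{Reduction to additions}
We first rewrite the system using only equations of the form $u+v-w=0$. For row $k$ of $B$, introduce an unknown $o_k$ with the equation $o_k+o_k-o_k=0$. By doubling and adding, with a new unknown for each intermediate result, define
\[
z_k^+=o_k+\sum_{j:B_{kj}>0}B_{kj}y_j,\qquad z_k^-=o_k+\sum_{j:B_{kj}<0}|B_{kj}|y_j .
\]
Then add the \emph{test} $z_k^++o_k-z_k^-=0$. There are $N_1=O(N\log K)$ equations in all.

Given any $y$, put $o_k=0$ and evaluate the intermediate results. Every equation holds except the tests, and test $k$ has residual $(By)_k$. All values are at most $NK\|y\|_\infty$ in absolute value.

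Conversely, suppose that all residuals are at most $\eta$ in absolute value. By induction, an unknown that stands for a sum of $j$ terms, counted with multiplicity, is within $(j-1)\eta$ of that sum. Also $|o_k|\le\eta$. Hence
\begin{equation}\label{eq:adderr}
|(By)_k|\le(NK+2)\eta .
\end{equation}

\subsubsection*{The grid}
Let $m$ be the least power of two with $m\ge\max(4,2n)$ and $\lfloor m/3\rfloor m/2\ge N_1$. Then $m=O(\sqrt{N\log K})$. We label cells of an $m\times m$ grid by unknowns. Cell $(a,b)\in[n]^2$ gets the label $y_{ab}$. Each equation $u+v-w=0$ gets its own three cells $(3k-2,b)$, $(3k-1,b)$, $(3k,b)$ with $b>m/2$, and these are labelled $u,v,w$. The other cells are blank.

Fix a path that snakes through all cells by horizontal and vertical unit steps. By sorting, find a permutation $\pi$ of the cells that takes cells with equal labels to consecutive places on this path.

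Identify a cell with its $2\log_2m$ address bits. We use the following theorem of Bene\v s \cite{Benes}. Every permutation of $\{0,1\}^k$ is a composition of $2k-1$ permutations, the $\ell$th of which changes only bit number $\min(\ell,2k-\ell)$. The factors can be found in $O(k2^k)$ word operations \cite{OT}.

So $\pi$ factors into $L=4\log_2m-1$ stages. Stage $\ell$ addresses one bit position, either in the row index or in the column index. For $a\in[m]$, let $a^{(\ell)}$ be the index obtained by flipping that position in $a$.

\subsubsection*{The matrix $U$ and the set $E$}
Put $q=(L+1)m$. Index coordinates by pairs $(\ell,a)\in\{0,\dots,L\}\times[m]$ in lexicographic order. The rows of $U$ are, in this order:
\begin{enumerate}[(i)]
\item the unit vectors $e_{\ell,a}$;
\item the vectors $e_{\ell-1,a}-e_{\ell,a}$ and $e_{\ell-1,a}-e_{\ell,a^{(\ell)}}$, for $1\le\ell\le L$;
\item the vectors $e_{0,3k-2}+e_{0,3k-1}-e_{0,3k}$;
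\item the vectors $e_{L,a}-e_{L,a+1}$.
\end{enumerate}
There are at most $3q$ rows. Each row has at most three nonzeros and each column at most five, so $\|U\|_2^2\le15$.

A pair $(u,v)$ of rows stands for the constraint $u'Xv=0$. The set $E$ consists of three kinds of pairs, and each pair contains a row that is not a unit vector.

\emph{Wires.} For each cell, let $(a_\ell,b_\ell)$ be its position after $\ell$ stages. For each $\ell\ge1$ take the pairs
\[
(e_{\ell-1,a_{\ell-1}}-e_{\ell,a_\ell},\ e_{\ell-1,b_{\ell-1}})\qquad\text{and}\qquad
(e_{\ell,a_\ell},\ e_{\ell-1,b_{\ell-1}}-e_{\ell,b_\ell}).
\]
View $X$ as an array of $m\times m$ blocks. These constraints say that $X$ is constant along a wire that has one entry in each of the blocks $(0,0),(1,0),(1,1),\dots,(L,L)$.

Different wires are disjoint. In block $(\ell,\ell)$ this holds because the stages are permutations. In block $(\ell,\ell-1)$ the wire is at $(a_\ell,b_{\ell-1})$. If stage $\ell$ addresses a row bit, this equals $(a_\ell,b_\ell)$ for every wire. Otherwise it equals $(a_{\ell-1},b_{\ell-1})$ for every wire.

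\emph{Links.} Whenever two consecutive places on the snake receive the same label, equate the two entries of block $(L,L)$. This uses a row of type (iv) and a unit vector.

\emph{Equations.} For each equation, take the pair formed by its row of type (iii) and the unit vector $e_{0,b}$ of its column.

The construction takes time $\tO(N)$.

\subsubsection*{Part (a)}
Evaluate all unknowns from $y$ as above. Put the value of each label along the wires of its cells, and zero elsewhere. The resulting $X$ satisfies every constraint except the tests, and $\fro X\le K^{O(1)}\fro y$.

If test $k$ pairs row $i$ of $U$ with $e_{0,b}$, put $W_{i,(0,b)}=(By)_k$. Let all other entries of $W$ be zero. In $E$, a row of type (iii) is paired only with unit vectors. So on $E$ the matrix $WU'$ equals the residual at each test and vanishes elsewhere.

\subsubsection*{Part (b)}
Two cells of block $(0,0)$ with the same label are joined by two wires and at most $m^2$ links. Give each unknown the value of $X$ at one of its cells, using cell $(a,b)$ for $y_{ab}$. Every equation then has residual at most $(1+3(4L+m^2))\|(UXU')_E\|_\infty$. Now apply \eqref{eq:adderr}.

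\subsubsection*{Thin matrices}
If $B$ is thin, each row of $B$ gives $O(1)$ equations, each label occupies $O(1)$ cells, and $L=O(\log N)$. In (a), each auxiliary value is a sum of $O(1)$ entries of $y$, and each entry of $y$ occurs in $O(1)$ such sums. Hence $\fro X^2\le CL\fro y^2$. In (b), $(By)_k$ is a combination, with bounded coefficients, of $O(L)$ entries of $(UXU')_E$, and each entry is used for $O(1)$ values of $k$. The Cauchy--Schwarz inequality gives $\|By\|_2^2\le CL\|(UXU')_E\|_2^2$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{proof:local}

\subsubsection*{Spectral bounds}
Let $\mathbf T=\diag(T,T)$. We have $\mu I\preceq T\preceq32I$ and $\|Q\|_2\le r\tau\le\mu/2$. Hence
\begin{equation}\label{eq:sandwich}
\tfrac12\mathbf T\preceq\Theta\preceq\tfrac32\mathbf T,\qquad\text{and so}\qquad \fro\Delta\le48\delta .
\end{equation}
If rows $i\neq j$ of $U$ are equal, then $e_i-e_j$ is an eigenvector of $T$ with eigenvalue $\mu$. So $1/(2\mu)\le(T^{-1})_{ii}\le1/\mu$ for every $i$, and $1/(3\mu)\le V_{ii}\le2/\mu$.

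The left side of \eqref{eq:d} decreases in $d_i$. It is at most $1$ when $d_i^2=V_{ii}$, and at least $2-32\lambda/\mu\ge1+\lambda_1$ when $d_i^2=V_{ii}/2$. Therefore $d_i$ is well defined, and
\begin{equation}\label{eq:dbounds}
\frac1{6\mu}\le d_i^2\le\frac2\mu,\qquad \frac1{12}I\preceq\theta_0\preceq\frac{96}\mu I .
\end{equation}
It follows that $\|S-\theta_0^{-1}\|_2\le\lambda p+96\lambda/\mu+C\tau\le CR^{-3}$. Since $\mu\ge1/R$, we get $(\mu/200)I\preceq S\preceq13I$. This proves the claims about $S$. In particular $\phi$ is coercive and strictly convex, so $\hth$ exists and is unique.

\subsubsection*{An identity}
Let $\nu_1,\dots,\nu_p>-1$ be the eigenvalues of $\Theta^{-1/2}\Delta\Theta^{-1/2}$, so that $\delta^2=\sum\nu_a^2$. They are also the eigenvalues of $\theta_0^{-1/2}(\theta-\theta_0)\theta_0^{-1/2}$. Put
\[
\Psi=\sum_a\big(\nu_a-\log(1+\nu_a)\big),\qquad \sigma=\sum_{i,j}\big(|\theta_{ij}|-Z_{ij}\theta_{ij}\big).
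\]
Every term of $\sigma$ is nonnegative, and $\sigma=0$ at $\theta_0$. Substituting \eqref{eq:S} into $\phi$ gives
\begin{equation}\label{eq:identity}
\phi(\theta)-\phi(\theta_0)=\Psi+\frac{\lambda_2}2\fro{D\Delta D}^2+\lambda_1\sigma-\tau\ip FH+\ip{D(S-S_1)D}{\Delta}.
\end{equation}
By \eqref{eq:sandwich} and \eqref{eq:dbounds}, the second term on the right lies in $[0,\delta^2]$, and the last is at most $\tau R^{-10}\delta$ in absolute value. From $\nu-\log(1+\nu)=\int_0^\nu u(1+u)^{-1}du$ we obtain
\begin{equation}\label{eq:psi}
\Psi\ge\frac{\delta^2}{2(1+\delta)},\qquad\text{and}\qquad\Psi\le\delta^2\ \text{ if }\delta\le\tfrac12 .
\end{equation}

\subsubsection*{Part (b)}
If $\phi(\theta)\le\phi(\theta_0)$, then \eqref{eq:identity} gives $\Psi+\lambda_1\sigma\le49\tau\delta$. By \eqref{eq:psi}, $\delta\le196\tau\le1/2$, and therefore $\sigma\le C\tau^2/\lambda_1$.

On $E\cup J$ we have $Q_{ij}=0$, and the corresponding entry of $Z$ is $0$ on $E$ and $1$ on $J$. Also $d_id_{r+j}\ge1/6$. By \eqref{eq:readout}, the sum in (b) is at most $6\sigma\le\tau^2R^5\le\tau R^{-10}$.

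Next, \eqref{eq:sandwich} gives $\fro{T^{-1/2}HT^{-1/2}}\le2\delta$. Let $\bar U=(U,\ \sqrt\mu I)$, so that $T=\bar U\bar U'$, and put $\Omega=\bar U'T^{-1}HT^{-1}\bar U$. Then $H=\bar U\Omega\bar U'$. Since $\|\bar U'T^{-1/2}\|_2=1$, we have $\fro\Omega\le2\delta$. Let $X$ be the leading $q\times q$ block of $\Omega$. The other three blocks contribute at most $2\delta(2\sqrt{31\mu}+\mu)$ to $H$ in Frobenius norm.

\subsubsection*{The rest of part (a)}
Part (b) applies to $\hth$. So $\frac12\theta_0\preceq\hth\preceq\frac32\theta_0$, which bounds $\cond(\hth)$. With \eqref{eq:dbounds} it also gives $\|\hth^{-1}-\theta_0^{-1}\|_2\le C\tau$ and $\lambda_2\|\hth-\theta_0\|_2\le C\tau$. Hence
\[
\|\hth^{-1}-S-\lambda_2\hth-\lambda_1Z\|_\infty\le C\tau<2\lambda_1 .
\]
At a positive entry of $\hth$, the optimality conditions say that $\hth^{-1}-S-\lambda_2\hth$ equals $\lambda_1$. This is impossible where $Z$ equals $-1$, and in particular at the positions given by $G$.

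\subsubsection*{Part (c)}
Let $\phi^-$ be obtained from $\phi$ by replacing $|\theta_{ij}|$ with $-\theta_{ij}$ at the positions $(i,r+j)$ and $(r+j,i)$, for $(i,j)\in G$. This function is convex and $\phi^-(\theta_0)=\phi(\theta_0)$. It satisfies \eqref{eq:identity} with those positions omitted from $\sigma$.

Let $Y$ be a direction of gain $g$, and put $s=\tau g/72$. Consider the point whose $\Delta$ has zero diagonal blocks and $H=sY$. By \eqref{eq:sandwich} it has $\delta\le3s$, so it is positive definite. Since $\|sY\|_\infty\le32s<\tau$, no entry with $Q_{ij}=\tau$ changes sign. Together with $Y_E=0$ and $Y_J\ge0$, this shows that the remaining terms of $\sigma$ vanish. Thus
\[
\inf\phi^--\phi(\theta_0)\le18s^2-\tau sg+3s\tau R^{-10}\le18s^2-\frac{\tau sg}2=-\frac{\tau^2g^2}{288}.
\]

If $G=\emptyset$, then $\phi^-=\phi$, and we recall that $\varepsilon\le\tau^2g^2/600$. If $\hth$ is negative at the positions given by $G$, then $\phi^-=\phi$ near $\hth$, so $\hth$ minimizes the convex function $\phi^-$. In both cases $\phi(\theta)\le\phi(\theta_0)-\tau^2g^2/600$. Part (b) then gives $\delta\le C\tau$, so $\Psi\ge\delta^2/3$. By \eqref{eq:identity},
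\[
\tau\ip FH\ge\frac{\tau^2g^2}{600}+\frac{\delta^2}3-C\tau^2R^{-10}\ge\frac{\tau^2g^2}{1200}+\frac{\delta^2}3 . \qed
\]

\subsection{Proof of Theorem~\ref{thm:lp}}\label{proof:lp}

Write the program in the homogeneous form $Ax-tb=0$, $x\ge0$. Put $t$ in cell $(1,1)$ of a square array $y$, and put $x$ in a set $J$ of further cells. Call this system $By=0$. Apply Lemma~\ref{lem:pack}, and append a second copy of every row of $U$.

For the first instance take $G=\emptyset$ and $\gamma=\tau$. For the second, let $r_0$ be the current number of rows, $\rho=3\lceil\sqrt{r_0}\rceil$ and $k=\rho^2$. Append $k$ more rows, all equal to $e_1'/\rho$, and let $G$ be the set of all $k^2$ pairs of these rows. In both cases $\|U\|_2^2\le31$.

Enlarge $M=K^{O(1)}$ to an integer that exceeds $p$, $\|B\|_2$, $(N+1)K$ and a large constant depending on $\alpha$. Use the construction of Section~\ref{sec:family} with
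\[
F=e_1e_1',\qquad \mu=M^{-13},\qquad R=M^{14}.
\]
Put $t_0=\tau M^{-4}/1200$ and $\xi=\tau\sqrt\mu=\tau M^{-13/2}$. In the second instance take $\gamma=t_0/(4k)$. The bounds on $p$, $\lambda$, $\varepsilon$, the condition numbers and the time follow from Lemmas~\ref{lem:pack}, \ref{lem:local} and~\ref{lem:compute}.

\subsubsection*{A feasible program gives a direction}
Suppose that the program is feasible. Then $By=0$ has a solution with $y_{11}=1$, $y_J\ge0$ and $\fro y\le M$. Lemma~\ref{lem:pack}(a) extends it to $X$ with $W=0$ and $\fro X\le M^2$. Since $\|T^{-1/2}U\|_2\le1$, the matrix $UXU'/M^2$ is a direction of gain $M^{-2}$. So whenever Lemma~\ref{lem:local}(c) applies, it gives
\begin{equation}\label{eq:tlarge}
H_{11}\ge t_0 .
\end{equation}

\subsubsection*{A large read-out gives an answer}
Let $\phi(\theta)\le\phi(\theta_0)$. Take $X$ from Lemma~\ref{lem:local}(b), and let $y$ be its leading block. Then
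\begin{equation}\label{eq:close}
\fro{H-UXU'}\le C\xi .
\end{equation}
As $\tau R^{-10}\le\xi$, we get $\|(UXU')_E\|_2\le C\xi$. By Lemma~\ref{lem:pack}(b), $\|By\|_2\le CM\xi$.

Let $t=H_{11}$, and let $\tilde x$ be the positive part of $H_J$. The first $q$ rows of $U$ form the identity, so $(t,\tilde x)$ is within $C\xi$ of $(y_{11},y_J)$ in Euclidean norm. Hence $\|A\tilde x-tb\|_2\le CM\xi$. If $t\ge t_0/8$, then $x=\tilde x/t$ is nonnegative and
\begin{equation}\label{eq:answer}
\|Ax-b\|_\infty\le CM^{-3/2}\le1/K .
\end{equation}
The error made in computing $H$ (Lemma~\ref{lem:compute}) only changes $C$.

\subsubsection*{Part (a)}
Compute $x$ as above and check its residual. If the program is feasible, then Lemma~\ref{lem:local}(c), \eqref{eq:tlarge} and \eqref{eq:answer} show that $x$ is an answer. If $t\le0$ or the check fails, we may therefore report that the program is not feasible.

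\subsubsection*{Part (b)}
The matrix $S_1$ is unchanged when the $k$ appended indices are permuted, separately in each half. We keep this symmetry in $S$ by copying one computed entry to its whole orbit. Since $\hth$ is unique, the entries $\hth_{i,r+j}$ with $(i,j)\in G$ share one value $\vartheta$. By Lemma~\ref{lem:local}(a), $\vartheta\le0$.

Take $\theta=\hth$. On $G$ the matrix $UXU'$ equals $X_{11}/k$. Since $k\le M$, \eqref{eq:close} gives
\[
|H_{ij}-H_{11}/k|\le C\xi\le\gamma/2\qquad\text{for }(i,j)\in G .
\]
By \eqref{eq:readout}, $\vartheta$ has the sign of $H_{ij}-\gamma$.

Suppose that the program is feasible and $\vartheta<0$. Then \eqref{eq:tlarge} holds, so $H_{ij}\ge4\gamma-\gamma/2>\gamma$, a contradiction. Thus a feasible program has $\vartheta=0$. Conversely, if $\vartheta=0$, then $H_{11}\ge k\gamma/2=t_0/8$, and by \eqref{eq:answer} the program has an answer.

So the $k^2$ pairs given by $G$ are all non-edges if the program is feasible, and all edges if it has no answer. Since $k\ge0.9r$, we have $\frac15\binom p2<0.4r^2<k^2/2$. A majority vote over these pairs decides the program. \qed

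\subsection{Proof of Theorem~\ref{thm:cond}}\label{proof:cond}

Arrange the unknowns in a square array, padding $B$ with zero columns. Apply Lemma~\ref{lem:pack} with $M=O(\sqrt{\log N})$, and duplicate the rows of $U$. We use Section~\ref{sec:family} with $J=G=\emptyset$, $\mu=\kappa^{-2}$ and a sufficiently large $R=K^{O(1)}$. Then $p=\tO(\sqrt N)$ and $\cond(\hth)\le C\kappa^2$. One call to the assumed solver costs $\tO(N^{a/2}\kappa^{2b})$.

Start from $x=0$. Let $e=v-Bx$ be the current residual, and suppose that $\|e\|_2>1/K$. Choose a power of two $\nu$ between $\|B'e\|_2$ and $2\|B'e\|_2$. Let $F$ have leading block $B'e/\nu$ and be zero elsewhere.

Apply Lemma~\ref{lem:pack}(a) to $y=B^{-1}e$, and extend $W$ by zero rows. The matrix $Y=(UX-W)U'$ vanishes on $E$ and has leading block $y$. Moreover
\[
\fro{T^{-1/2}YT^{-1/2}}\le\fro X+\mu^{-1/2}\fro W\le2M\kappa\|e\|_2,\qquad \ip FY=\|e\|_2^2/\nu .
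\]
After scaling, $Y$ is a direction of gain $g=\|e\|_2/(2M\kappa\nu)$. This number lies in $[1/R,1]$, because $\|e\|_2/\kappa\le\nu\le20\|e\|_2$.

Call the solver, and let $z$ be the leading block of the computed read-out. Lemma~\ref{lem:local}(b), Lemma~\ref{lem:pack}(b) and Lemma~\ref{lem:compute} give
\[
\|Bz\|_2\le CM(\delta/\kappa+\tau R^{-10})\le CM(\delta+\tau g)/\kappa .
\]
Lemma~\ref{lem:local}(c) and the inequality of arithmetic and geometric means give
\[
e'Bz\ge\frac{\nu g(\delta+\tau g)}{C}\ge\frac{\|e\|_2\,\|Bz\|_2}{CM^2},
\]
and in particular $Bz\ne0$. An exact line search along $z$ therefore multiplies $\|e\|_2^2$ by at most $1-1/(CM^4)$. Rounding $x$ to a fine enough grid of mesh $K^{-O(1)}$ preserves this bound with a larger $C$. After $O(\log^3K)$ calls the residual is at most $1/K$. \qed

\subsection{Proof of Theorem~\ref{thm:cs}}\label{proof:cs}

\subsubsection*{A homogeneous system}
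Let $\zeta=1/(2K^3)$, so that $\zeta|\tr A_k|\le1/(2K)$. Take an array $y$ of order $n_0=n+2$. Call its leading $n\times n$ block $Y$, and its last two diagonal entries $t$ and $z$. Impose
\begin{equation}\label{eq:homog}
\ip{A_k}Y=t\,(b_k+\zeta\tr A_k),\qquad \tr Y+z=(K+2)t .
\end{equation}
Clear denominators and apply Lemma~\ref{lem:pack}. Enlarge $M=K^{O(1)}$ to an integer that exceeds $12q$ and $2/\zeta$.

If the program has a solution $Y^*\succeq0$ with $\tr Y^*\le K$, then \eqref{eq:homog} has a solution $y^*=\diag(Y^*+\zeta I,1,z^*)$ with $z^*\ge1$. It satisfies $y^*\succeq\zeta I$ and $\fro{y^*}\le\tr y^*=K+3\le M$.

\subsubsection*{The instance}
Let $I_0=[n_0]$, and let $I_1,I_2$ be two disjoint copies of $[q]\setminus[n_0]$. Consider symmetric matrices $\Xi$ indexed by $I_0\cup I_1\cup I_2$, of order $h=2q-n_0$. Let $X(\Xi)$ be the $q\times q$ submatrix with rows $I_0\cup I_1$ and columns $I_0\cup I_2$.

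Put $\Gamma=3M^3$, and form a matrix $V$ with the following rows.
\begin{itemize}
\item For each row $u_i$ of $U$, a copy $u_i^1$ supported on $I_0\cup I_1$ and a copy $u_i^2$ supported on $I_0\cup I_2$.
\item For each $a\in I_1\cup I_2$, the two vectors $w_a^\pm=\Gamma e_{n+1}\pm e_a$.
\end{itemize}
The vertices of $\mathcal G$ are the $h$ indices together with the rows of $V$, so $p\le12q$. The non-edges are the pairs $\{u_i^1,u_j^2\}$ with $(i,j)\in E$, and the pairs $\{w_a^+,w_a^-\}$. At these pairs, the entries of $V\Xi V'$ are respectively
\begin{equation}\label{eq:nonedges}
(UX(\Xi)U')_{ij}\qquad\text{and}\qquad\Gamma^2\Xi_{n+1,n+1}-\Xi_{aa}.
\end{equation}
Let $\mu=M^{-c}$, where the integer constant $c$ is chosen last. No other exponent below depends on $c$. Define
\[
S=\begin{pmatrix}\mu I+V'V&-V'\\-V&I\end{pmatrix},\qquad P=\begin{pmatrix}I&0\\V&I\end{pmatrix}.
\]
Then $P'SP=\diag(\mu I,I)$ and $\det P=1$. So the spectrum of $S$ lies in $[K^{-O(1)},K^{O(1)}]$, and by \eqref{eq:csopt} so does that of $\hth$.

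Write $\theta=P\Theta P'$, where $\Theta$ has diagonal blocks $\Xi,\Xi_{22}$ and off-diagonal block $\Xi_{12}$. Then
\begin{equation}\label{eq:fTheta}
f(\theta)=-\log\det\Theta+\mu\tr\Xi+\tr\Xi_{22}.
\end{equation}
The leading block of $\theta$ is $\Xi$. Its lower right block is $V\Xi V'+V\Xi_{12}+\Xi_{12}'V'+\Xi_{22}$.

\subsubsection*{Points with small $\ip S\theta$}
Let $\theta\succ0$ have the prescribed zeros and satisfy $\ip S\theta\le CM^2$. Then $\tr\Xi\le CM^2/\mu$ and $\tr\Xi_{22}\le CM^2$. As $\Theta\succ0$, we also have $\|\Xi_{12}\|_\infty\le CM^2/\sqrt\mu$. So on the non-edges, the entries of $\mu V\Xi V'$ are at most $M^{O(1)}\sqrt\mu$ in absolute value.

Read $Y,t,z$ from the leading block of $\mu\Xi$. By \eqref{eq:nonedges} and Lemma~\ref{lem:pack}(b), for some $\xi=M^{O(1)}\sqrt\mu$,
\begin{equation}\label{eq:approx}
\text{\eqref{eq:homog} holds to within }\xi,\qquad |\Gamma^2t-\mu\Xi_{aa}|\le\xi\quad(a\in I_1\cup I_2).
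\end{equation}
In particular, if $t\ge2K\xi$, then $Y/t$ is an answer. It is positive definite, and its residuals are at most $\xi/t+\zeta|\tr A_k|\le1/K$.

\subsubsection*{Part (a)}
Suppose that the program is feasible. Extend $y^*$ to $X^*$ by Lemma~\ref{lem:pack}(a), so that $\fro{X^*}\le M^2$. Let $\Xi^*$ be the symmetric matrix with $X(\Xi^*)=X^*$, with diagonal entries $\Gamma^2$ on $I_1\cup I_2$, and with zeros elsewhere. It exists because $y^*$ is symmetric. Both expressions in \eqref{eq:nonedges} vanish at $\Xi^*$.

The difference between $\Xi^*$ and $\Xi_0=\diag(y^*,\Gamma^2I)$ vanishes on $I_0\times I_0$ and has Frobenius norm at most $\sqrt2M^2$. Multiplying it on both sides by $\Xi_0^{-1/2}$ leaves a norm of at most $\sqrt2M^2/(\Gamma\sqrt\zeta)\le1/2$. Hence $\Xi^*\succeq(\zeta/2)I$, while $\tr\Xi^*\le M^{O(1)}$.

The choice $\Theta=\diag(\Xi^*/(\mu\tr\Xi^*),I)$ has the prescribed zeros. By \eqref{eq:fTheta},
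\[
f(\hth)\le h\log\mu+Cp\log M .
\]
Now let $\theta$ be $p$-optimal, and put $\chi(u)=u-\log u$. Hadamard's inequality in \eqref{eq:fTheta} gives
\[
\sum_a\chi(\mu\Xi_{aa})+\sum_i\chi((\Xi_{22})_{ii})\le Cp\log M .
\]
Since $\chi(u)\ge u/2$, we get $\ip S\theta\le CM^2$, so \eqref{eq:approx} holds. All terms of the sum are positive, $\chi(u)\ge-\log u$, and $|I_1\cup I_2|\ge q\ge p/12$. Therefore, for an absolute constant $c_1$,
\begin{equation}\label{eq:bigdiag}
\mu\Xi_{aa}\ge M^{-c_1}\qquad\text{for some }a\in I_1\cup I_2 .
\end{equation}
For $c$ large, \eqref{eq:approx} now gives $t\ge(M^{-c_1}-\xi)/\Gamma^2\ge2K\xi$. So the leading $n\times n$ block of $\theta$, divided by $\theta_{n+1,n+1}$, is an answer. That block is always positive definite, so only its residuals need checking. If the check fails, the program is not feasible.

\subsubsection*{Part (b)}
If the program is feasible, \eqref{eq:bigdiag} gives $\mu\fro\hth\ge M^{-c_1}$.

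Suppose that it has no answer. By \eqref{eq:csopt}, the estimates \eqref{eq:approx} hold for $\hth$, and so $t<2K\xi$. The trace equation in \eqref{eq:homog} and the second part of \eqref{eq:approx} then give $\mu\tr\Xi\le M^{O(1)}\sqrt\mu$. Hence
\[
\mu\fro\hth\le\mu\|P\|_2^2\tr\Theta\le M^{O(1)}\sqrt\mu\le M^{-c_1}/10
\]
for $c$ large. An approximation with relative error $1/2$ separates the two cases.

\subsubsection*{Part (c)}
Add isolated vertices of unit variance so that $p\ge4$ is a power of two. The objective splits, so this is harmless. By \eqref{eq:csopt}, $f(\hth)=p-p\log v^*$, where $v^*$ is the maximum of $(\det\theta)^{1/p}$ over $\theta\succeq0$ with the prescribed zeros and $\ip S\theta=p$. The bounds on $S$ give $1/K\le v^*\le K$.

We use the semidefinite representation of the determinant from \cite[Section 4.2]{BN}. Its variables are $\theta$ with the prescribed zeros, a lower triangular matrix $L$, and numbers $z_1,\dots,z_{2p-1}$ with $z_{p+i-1}=L_{ii}$. Its blocks are
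\begin{equation}\label{eq:blocks}
\begin{pmatrix}\theta&L\\L'&\diag(L_{ii})\end{pmatrix},\qquad
\begin{pmatrix}z_{2k}&z_k\\z_k&z_{2k+1}\end{pmatrix}\quad(1\le k<p).
\end{equation}
If these are positive semidefinite and $z_1>0$, then $\det\theta\ge\prod_iL_{ii}\ge z_1^p$. Conversely, suppose that $0<v\le(\det\theta)^{1/p}$. Let $L$ be the Cholesky factor of $\theta$ multiplied on the right by its own diagonal. Let $z_k=\sqrt{z_{2k}z_{2k+1}}$ for $2\le k<p$, and $z_1=v$. Then all the blocks are positive semidefinite.

Place the blocks along the diagonal of one matrix of order $O(p)$. Their structure, together with $\ip S\theta=p$ and $z_1=v$, is expressed by equations with $O(p^2)$ nonzero coefficients. If $v\le v^*$, there is a solution of trace $K^{O(1)}$. Let $\eta$ be a sufficiently small negative power of $K$. Binary search over $v\in\eta\mathbb Z\cap[1/K,K]$ finds $v\ge v^*-\eta$ and a positive semidefinite matrix that satisfies these equations to within $\eta$.

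Restore the structure \eqref{eq:blocks} exactly, changing each entry by $O(\eta)$. Each block is then $\succeq-Cp\eta I$. Consider the structured point with $\theta=2I$, $L=I$, and $z_k$ halved at each step towards the root. All its blocks are $\succeq I/p$. Adding $Cp^2\eta$ times this point makes every block positive semidefinite. The resulting $\theta$ has the prescribed zeros, $(\det\theta)^{1/p}\ge v^*-C\eta$ and $\ip S\theta\le p+K^{O(1)}\eta$. It is $(1/K)$-optimal when $\eta$ is small enough. \qed

\subsection{Proof of Corollary~\ref{cor:lower}}\label{proof:lower}

A linear system becomes a linear program on writing $x=x^+-x^-$. It becomes a semidefinite program on storing $x$ above the diagonal of a symmetric matrix of order $n=O(\sqrt N)$, since a bounded solution is then made positive semidefinite by the diagonal $nK$. Both translations have size $O(N)$ and precision $K^{O(1)}$. They take feasible instances to feasible ones, and instances without an answer to instances without an answer.

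We may assume $c\le1$. Take $c'$ from Hypothesis H for the constant $c/4$, and let $K=N^{c'}$. Theorems~\ref{thm:lp} and~\ref{thm:cs} produce instances with $p=\tO(\sqrt N)$ and $\Lambda\le N^{c''}$, for some constant $c''$. Put $\beta=c/(8c'')$. An algorithm for any of (i)--(iv) with the stated running time would decide the system in time $\tO(N^{2-c/2+c/8})=O(N^{2-c/4})$. This contradicts the hypothesis. \qed

\begin{thebibliography}{99}

\bibitem{AMC} Y.~F. Atchad\'e, R.~Mazumder and J.~Chen. Scalable computation of regularized precision matrices via stochastic optimization. arXiv:1509.00426, 2015.

\bibitem{BV} M.~Bafna and N.~Vyas. Optimal fine-grained hardness of approximation of linear equations. In \emph{ICALP}, 2021.

\bibitem{BGA} O.~Banerjee, L.~El~Ghaoui and A.~d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{J. Mach. Learn. Res.} 9, 2008.

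\bibitem{Benes} V.~E. Bene\v s. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.

\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. \emph{Lectures on Modern Convex Optimization}. SIAM, 2001.

\bibitem{BS} J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{CLS} M.~B. Cohen, Y.~T. Lee and Z.~Song. Solving linear programs in the current matrix multiplication time. \emph{J. ACM} 68, 2021.

\bibitem{DO} J.~A. De~Loera and S.~Onn. All linear and integer programs are slim 3-way transportation programs. \emph{SIAM J. Optim.} 17, 2006.

\bibitem{Dem} A.~P. Dempster. Covariance selection. \emph{Biometrics} 28, 1972.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{DKZ} M.~Ding, R.~Kyng and P.~Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In \emph{ICALP}, 2022.

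\bibitem{FHT} J.~Friedman, T.~Hastie and R.~Tibshirani. Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics} 9, 2008.

\bibitem{QUIC} C.-J. Hsieh, M.~A. Sustik, I.~S. Dhillon and P.~Ravikumar. QUIC: quadratic approximation for sparse inverse covariance estimation. \emph{J. Mach. Learn. Res.} 15, 2014.

\bibitem{HJ} B.~Huang, S.~Jiang, Z.~Song, R.~Tao and R.~Zhang. Solving SDP faster: a robust IPM framework and efficient implementation. In \emph{FOCS}, 2022.

\bibitem{Itai} A.~Itai. Two-commodity flow. \emph{J. ACM} 25, 1978.

\bibitem{KZ} R.~Kyng and P.~Zhang. Hardness results for structured linear systems. In \emph{FOCS}, 2017.

\bibitem{Lu} Z.~Lu. Smooth optimization approach for sparse covariance selection. \emph{SIAM J. Optim.} 19, 2009.

\bibitem{MH} R.~Mazumder and T.~Hastie. Exact covariance thresholding into connected components for large-scale graphical lasso. \emph{J. Mach. Learn. Res.} 13, 2012.

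\bibitem{Nie} Z.~Nie. Matrix anti-concentration inequalities with applications. In \emph{STOC}, 2022.

\bibitem{OAI} OpenAI. An upper bound of $9/4$ for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

\bibitem{OT} D.~C. Opferman and N.~T. Tsao-Wu. On a class of rearrangeable switching networks, Part I: control algorithm. \emph{Bell System Tech. J.} 50, 1971.

\bibitem{PV} R.~Peng and S.~Vempala. Solving sparse linear systems faster than matrix multiplication. In \emph{SODA}, 2021.

\bibitem{PS} A.~Polishchuk and D.~A. Spielman. Nearly-linear size holographic proofs. In \emph{STOC}, 1994.

\bibitem{GISTA} B.~Rolfs, B.~Rajaratnam, D.~Guillot, I.~Wong and A.~Maleki. Iterative thresholding algorithm for sparse inverse covariance estimation. In \emph{NIPS}, 2012.

\bibitem{Uhler} C.~Uhler. Geometry of maximum likelihood estimation in Gaussian graphical models. \emph{Ann. Statist.} 40, 2012.

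\bibitem{YL} M.~Yuan and Y.~Lin. Model selection and estimation in the Gaussian graphical model. \emph{Biometrika} 94, 2007.

\bibitem{ZFS} R.~Y. Zhang, S.~Fattahi and S.~Sojoudi. Large-scale sparse inverse covariance estimation via thresholding and max-det matrix completion. In \emph{ICML}, 2018.

\end{thebibliography}

\appendix

\section{Related Work and Algorithms}\label{app:related}

Block coordinate methods for the graphical lasso appear in \cite{BGA,FHT}, and a proximal Newton method in \cite{QUIC}. The accelerated methods of \cite{BGA,Lu} have global guarantees that are polynomial in $1/\varepsilon$. The proximal gradient methods of \cite{GISTA,AMC} converge linearly, at a rate governed by the condition number. Thresholding \cite{MH,AMC,ZFS} gives large savings when the graph has suitable structure. Under Hypothesis H, Corollary~\ref{cor:lower} shows that a worst-case bound of $p^{4-c}$ must keep a polynomial dependence on the conditioning or the precision, or else restrict the input.

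General solvers avoid that dependence at a higher price. The interior point method of \cite{HJ} handles a semidefinite program of order $n$ with $m$ constraints in about $\sqrt n(m^2+n^4)+m^\omega+n^{2\omega}$ arithmetic operations. For the programs in Theorem~\ref{thm:cs}(c) this is $p^{4.5}+p^{2\omega}$, to be compared with the conditional lower bound $p^{4-c}$.

For linear programs we refer to \cite{CLS}, and for the bit complexity of sparse linear systems to \cite{PV,Nie}. All of these bounds are at least quadratic in the number of unknowns. Lower bounds for linear systems in the matrix--vector product model are proved in \cite{DEM}.

Besides \cite{Itai,KZ,DKZ}, a well-known universality theorem for linear programs is that of De Loera and Onn \cite{DO}. The link between Gaussian maximum likelihood and positive definite completion is developed in \cite{Uhler}. Our proof of Theorem~\ref{thm:cs} uses the familiar fact from that theory that the likelihood grows along positive semidefinite directions that have the prescribed zeros and are annihilated by $S$.

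\section{A Technical Lemma and Its Proof}

The definition \eqref{eq:S} involves a dense inverse. The next lemma shows that no dense inversion or dense matrix product is needed to evaluate it.

\begin{lemma}\label{lem:compute}
In the setting of Section~\ref{sec:family}, an admissible input $S$ with entries of $O(\log R)$ bits can be computed in time $p^2\log^{O(1)}R$. If $\phi(\theta)\le\phi(\theta_0)$, then the read-out $H$ can be computed from $\theta$ in the same time, with total absolute error at most $\tau R^{-10}$.
\end{lemma}

\begin{proof}
In this proof no exponent $C$ depends on $c_0$. Write $\Theta=\mathbf T+\mathbf Q$. Then
\[
V=\mathbf T^{-1}-\mathbf T^{-1}\mathbf Q\mathbf T^{-1}+\mathbf T^{-1}\mathbf QV\mathbf Q\mathbf T^{-1}.
\]
The last term has norm at most $2(r\tau)^2/\mu^3\le R^C\tau^2$, and we drop it. The first two terms require $O(p)$ products of $T^{-1}$ with a vector. We have
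\[
T^{-1}=\mu^{-1}\big(I-U(U'U+\mu I)^{-1}U'\big).
\]
Here $U$ has $O(p)$ nonzeros, and $U'U+\mu I$ has spectrum in $[1,32]$. Richardson's iteration with step $1/32$ contracts by the factor $31/32$, and it contracts rounding errors in the same way. So each product can be computed to any fixed inverse power of $R$ in time $p\log^{O(1)}R$. This gives $V$ with entrywise error $R^C\tau^2$.

Differentiating \eqref{eq:d} shows that $d_i^2$ is a $1$-Lipschitz function of $V_{ii}$, and it can be found by bisection. By \eqref{eq:S} and \eqref{eq:dbounds}, we obtain the $d_i$ and the entries of $S_1$ with error $R^C\tau^2$. This is at most $\tau R^{-13}$ once $c_0\ge C+13$. We set the diagonal to its exact value $1$.

Finally, \eqref{eq:readout} and Lemma~\ref{lem:local}(b) give $|\theta_{i,r+j}|/(d_id_{r+j})\le C\tau$. Using the computed $d_i$ in \eqref{eq:readout} therefore causes a total error of at most $R^C\tau^3\le\tau R^{-10}$ in $H$, when $c_0$ is large.
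\end{proof}

\end{document}
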